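\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\title{Can a Transformer Represent a Kalman Filter Exactly?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xk}{\widehat{x}^{\star}}
\newcommand{\xt}{\widetilde{x}}

\begin{document}

\maketitle

\begin{abstract}
Goel and Bartlett showed that a softmax self-attention block which reads its own last $H$ outputs can track the Kalman Filter to within $\varepsilon$, uniformly in time. Their construction uses an inverse temperature of order $H^2/\varepsilon^2$ and an embedding dimension quadratic in the size of the system. We remove the error altogether. If the block feeds back one additional scalar, a counter which it computes itself, then it can reproduce the Kalman Filter exactly, for every observation sequence and every context length. For an $n$-dimensional state, one head and embedding dimension $n+1$ suffice with an unbounded context, and two heads and dimension $n+3$ suffice with a sliding window. Neither the counter nor the second head can be dropped in general. We also determine the optimal rate in the original model, which has one head and no counter. There an inverse temperature of order $(\log H)/\varepsilon^2$ is sufficient, and it is necessary for every smooth embedding when the value map is held to a fixed Lipschitz constant. For the time-averaged error, order $n/\varepsilon^2$ suffices at all context lengths. In measurement-feedback control, our construction recovers the LQG and $H_\infty$ controllers exactly, whereas the earlier controller can have infinite closed-loop gain at every temperature.
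\end{abstract}

\section{Introduction}
Transformers \cite{vaswani} are increasingly used to estimate and control dynamical systems, and the Kalman Filter is the natural first test of their ability to do so. The filter is a linear recursion, while softmax self-attention returns a data-dependent average of its whole context. Goel and Bartlett \cite{gb} showed that the two are compatible up to a small error. Their \textit{Transformer Filter} is a single attention head, with no positional encoding, which reads the last $H$ state estimates and observations. It stays within $\varepsilon$ of the Kalman Filter at all times once its inverse temperature $\beta$ is of order $H^2/\varepsilon^2$.

Other work relates attention to filtering in different models. Akram and Vikalo \cite{akram} express the Kalman recursions as a sequence of matrix operations which Transformer layers can approximate, with the number of operations growing with the horizon. Horvath et al.\ \cite{horvath} prove approximation theorems for conditionally Gaussian filtering in continuous time. Balduzzi \cite{balduzzi} identifies the attention paid to the newest token with a Kalman gain when the tokens are noisy measurements of one quantity. Exact correspondences with linear recurrences are known for attention without the softmax \cite{katharopoulos, dao}. Yin and Gao \cite{yin} study the Turing completeness of softmax Transformers which feed back their hidden states. For the problem posed in \cite{gb}, we know of no improved upper bound and of no lower bound.

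Three questions remain. First, is the approximation error an unavoidable cost of passing the estimate through a softmax? Second, what is the correct dependence of $\beta$ on $H$ and $\varepsilon$, and could other weights or another embedding do better than the Transformer Filter? Third, can one fixed Transformer work with an unbounded context, where the bound of \cite{gb} says nothing? We answer all three.

\subsection{Key contributions}
Our main result is that a single self-attention block can represent the Kalman Filter with \textit{zero} error, at every context length $2 \le H \le \infty$ (Theorem \ref{exact}). As in \cite{gb}, the block has no residual connection, its MLP is the identity, and its output is unchanged when the past tokens are permuted. The embedding dimension falls from $O((n+p)^2)$ to at most $n+3$, where $n$ and $p$ are the dimensions of the state and the observation. We enlarge the model in two ways: the block feeds back one extra scalar, which it uses as a counter, and for finite $H$ it has two heads. Theorem \ref{necessity} shows that both changes are needed. In particular, with an unbounded context and a continuous embedding, the best possible worst-case error is infinite without the extra scalar and zero with it.

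We then return to the unmodified model of \cite{gb}. We replace $H^2$ by $\log H$ in their main theorem (Theorem \ref{upper}), and prove that the resulting rate
$$\beta = \Theta\left(\frac{\log H}{\varepsilon^2}\right)$$
is optimal for each fixed system (Theorem \ref{lower}). The lower bound covers every single head with smooth scores and a value map of bounded Lipschitz constant, whether or not it is a kernel smoother. We also show that the dependence on $H$ comes only from rare timesteps: for every observation sequence, the time-averaged squared error of the Transformer Filter is $O(n/\beta)$, even when $H = \infty$.

Finally, we consider control. Our block reproduces the closed-loop trajectories of the LQG and $H_\infty$ controllers, so it inherits their exponential stability and their optimal performance (Theorem \ref{control}). The controller of \cite{gb} is only guaranteed to drive the state into a small ball. We show that this reflects a real limitation: for an unstable plant and a long window, its closed-loop gain is infinite for every $\beta$ (Theorem \ref{gain}).

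Several of our ingredients have precedents. Uniform attention is a standard device for computing running averages \cite{perez}, and causal Transformers are known to be able to recover positions without a positional encoding \cite{kazemnejad}. Subtracting one softmax head from another to suppress unwanted context is the idea of the Differential Transformer \cite{ye}; we arrange for the cancellation to be exact. The dilution of bounded attention scores in a long context, and its remedy by $\log H$ scaling, appear in \cite{hahn, chiang, velickovic}. Our lower bounds build on that observation, but must also handle tokens which the block generates itself.

\section{Preliminaries}
\subsection{Filtering and Control}
We study the partially observed linear system
$$x_{t+1} = Ax_t + Bu_t + w_t, \hspace{5mm} y_t = Cx_t + v_t,$$
with state $x_t \in \R^n$, observation $y_t \in \R^p$, control $u_t$, and disturbances $w_t, v_t$. In the filtering problem $u_t = 0$, and the Kalman Filter with gain $L$ is the recursion
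\begin{equation} \label{kalman}
\xk_t = F\xk_{t-1} + Ly_{t-1}, \hspace{5mm} F = A - LC, \hspace{5mm} \xk_0 = x_0 .
\end{equation}
In the control problem, the LQG policy with state-feedback matrix $K$ is
\begin{equation} \label{lqg}
\xk_t = G\xk_{t-1} + Ly_{t-1}, \hspace{5mm} G = A + BK - LC, \hspace{5mm} u_t = K\xk_t .
\end{equation}
See \cite{hassibi} for background on these algorithms and their $H_\infty$ counterparts. We assume only that $F$, and in the control problem also $A+BK$, have spectral radius less than one. Norms are Euclidean or spectral, and logarithms are natural. We set
$$\Gamma = \sum_{k \ge 0} \|F^k\| < \infty .$$
The bound in \cite{gb} is stated in terms of a factorization $F = P\theta P^{-1}$ with $\|\theta\| < 1$ and $\kappa = \|P\|\|P^{-1}\|$. Every such factorization satisfies $\Gamma \le \kappa/(1-\|\theta\|)$.

We record two elementary facts. The first is Young's convolution inequality applied to $e_t = \sum_{k<t} F^k d_{t-k}$.

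\begin{fact} \label{young}
If $e_0 = 0$ and $e_t = Fe_{t-1} + d_t$, then $\sup_t \|e_t\| \le \Gamma \sup_t \|d_t\|$, and $\sum_{t=1}^T \|e_t\|^2 \le \Gamma^2 \sum_{t=1}^T \|d_t\|^2$ for every $T$.
\end{fact}

The second describes a test input for our lower bounds. When $L \ne 0$, we fix $\eta \in \R^p$ with $\|L\eta\| = 1$ and $\|\eta\| = 1/\|L\|$.

\begin{fact} \label{periodic}
Let $L \ne 0$ and $2 \le H < \infty$. For $t \in \mathbb{Z}$, let $\bar y_t = \eta$ if $H$ divides $t$ and $\bar y_t = 0$ otherwise. There is an $H$-periodic sequence $\bar x_t$ with $\|\bar x_t\| \le \Gamma$ such that, for every $\delta > 0$, the filter (\ref{kalman}) with input $\delta \bar y$ satisfies $\xk_t - \delta \bar x_t \to 0$. Moreover, $\|\bar x_{\tau+1} - \bar x_\tau\| \ge 1/\Gamma$ for some $\tau \in \{0,1\}$.
\end{fact}

To see this, take $\bar x_t = \sum_{k \ge 0} F^k L \bar y_{t-1-k}$, so that $\xk_t - \delta\bar x_t = F^t(x_0 - \delta \bar x_0)$. The last claim follows from the identity $L\eta = F(\bar x_1 - \bar x_0) - (\bar x_2 - \bar x_1)$ and the inequality $1 + \|F\| \le \Gamma$.

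\subsection{Transformers and Softmax Self-Attention}
Following \cite{gb}, we consider one causally masked self-attention block whose MLP is the identity and whose output is fed back as part of the next input. We allow several heads, and we allow the output $o_t = (\xh_t, c_t)$ to contain \textit{auxiliary coordinates} $c_t$ besides the state estimate. A \textit{block} consists of an embedding map $\phi$ with values in $\R^\ell$, matrices $W_h$ and $M_h$ for each head $h$, and an initial output $o_0 = (x_0, c_0)$. At time $t \ge 1$ it forms $z_t = (o_{t-1}, y_{t-1})$ and the token $q_t = \phi(z_t)$, and returns
\begin{equation} \label{block}
o_t = \sum_h \sum_{i \in I_t} \alpha^h_{i,t} M_h q_i, \hspace{1cm}
\alpha^h_{i,t} = \frac{\exp(q_t^\top W_h q_i)}{\sum_{k \in I_t} \exp(q_t^\top W_h q_k)} .
\end{equation}
We call $q_t^\top W_h q_i$ a \textit{score} and $M_h q_i$ a \textit{value}. For a finite context length $H$, the window is $I_t = \{t-H+1, \ldots, t\}$, and we pad with $z_i = 0$ for $i \le 0$. For $H = \infty$, the window is $I_t = \{1, \ldots, t\}$. The maps $\phi, W_h, M_h$ do not depend on time. If $H = 1$, or if a residual connection is available, the update (\ref{kalman}) can bypass the softmax and the problem is trivial. The point of the model is that every estimate must be produced by attending to a nontrivial context.

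The \textit{worst-case error} of a block is the supremum of $\|\xh_t - \xk_t\|$ over all times and all observation sequences. The block is \textit{exact} if this error is zero. It is \textit{basic} if it has one head and no auxiliary coordinates; this is the class studied in \cite{gb}. The Transformer Filter is the basic block
\begin{equation} \label{tf}
\xh_t = \frac{\sum_{i \in I_t} \exp(-\beta\|\xt_i - \xt_t\|^2)\, \xt_i}{\sum_{i \in I_t} \exp(-\beta\|\xt_i - \xt_t\|^2)}, \hspace{1cm} \xt_i = F\xh_{i-1} + Ly_{i-1}.
\end{equation}
Theorem 2 of \cite{gb} states that its worst-case error is at most $\varepsilon$ whenever
\begin{equation} \label{old}
\beta \ge \frac{H^2\kappa^2}{2e(1-\|\theta\|)^2\varepsilon^2}.
\end{equation}
That paper sets $\xt_0 = x_0$ in the padding. Our filtering results for basic blocks hold for any fixed padding.

\section{Recursion and Kernel Smoothing via Softmax Self-Attention}
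We begin with two results about attention which do not involve a linear system. The first says that a block with one auxiliary coordinate can run any recursion exactly. The idea is to cut time into segments and to choose values whose average over the current segment telescopes. A sliding window also contains part of the previous segment, and we cancel its contribution with a second head.

\begin{theorem} \label{recursion}
Let $f : \R^n \times \R^p \to \R^n$ be any map and let $2 \le H \le \infty$. There is a block with one auxiliary coordinate, and with weight matrices of norm at most $2$, such that
$$\xh_t = f(\xh_{t-1}, y_{t-1})$$
for all $t \ge 1$ and all observation sequences. If $H = \infty$, it has one head and $\ell = n+1$. If $H < \infty$, it has two heads and $\ell = n+3$, the auxiliary coordinate stays in $\{0, \ldots, 2H-3\}$, and every score is at most $\frac12 \log(2H)$ in absolute value.
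\end{theorem}

\begin{proof}
For $H < \infty$, put $N = H-1$ and cut the integers into the segments $\{bN+1, \ldots, (b+1)N\}$, $b \in \mathbb{Z}$. For an integer $c$ in segment $b$, define
$$j(c) = c - bN, \hspace{6mm} \sigma(c) = (-1)^b, \hspace{6mm} \lambda(c) = \log\frac{H - j(c)}{j(c)}, \hspace{6mm} \nu(c) = (c+1) \bmod 2N .$$
These four functions have period $2N$. Extend them to smooth functions on $\R$ in any way. For $H = \infty$, use the single segment $\{1, 2, \ldots\}$ and put $j(c) = c$ and $\nu(c) = c+1$. In both cases take $c_0 = 1$, and for $o = (x,c)$ define
$$g(o,y) = \big(f(x,y),\, \nu(c)\big), \hspace{1cm} \psi(o,y) = j(c)\, g(o,y) - (j(c)-1)\, o .$$

Let $o^\circ_0 = o_0$ and $o^\circ_t = g(o^\circ_{t-1}, y_{t-1})$. We prove by induction that $o_t = o^\circ_t$, for embeddings and weights specified below. Suppose this holds before time $t$. For $1 \le i \le t$, the counter $c_{i-1}$ in token $i$ then equals $i$, reduced modulo $2N$ if $H < \infty$. Hence
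$$\psi(z_i) = j(i)\, o^\circ_i - (j(i)-1)\, o^\circ_{i-1}.$$
Write $j = j(t)$. The current segment has so far produced the tokens $t-j+1, \ldots, t$, and their average telescopes:
\begin{equation} \label{telescope}
\frac1j \sum_{i=t-j+1}^t \psi(z_i) = \frac1j \sum_{k=1}^j \left( k\, o^\circ_{t-j+k} - (k-1)\, o^\circ_{t-j+k-1} \right) = o^\circ_t .
\end{equation}
If $H = \infty$, take $\phi = \psi$, $W = 0$ and $M = I$. The output is the left side of (\ref{telescope}), which completes the induction.

If $H < \infty$, take
$$\phi(o,y) = \big(\psi(o,y),\ \sigma(c),\ \sigma(c)\lambda(c)\big) \in \R^{n+3}.$$
Label the heads $+$ and $-$. Writing $q^{(k)}$ for the $k$-th coordinate of $q$, define their weights by
$$q^\top W_{\pm}\, q' = \tfrac12 \left( q^{(n+3)} \pm q^{(n+2)} \log 2 \right) q'^{(n+2)}, \hspace{6mm}
M_+ = 2\begin{bmatrix} I_{n+1} & 0 \end{bmatrix}, \hspace{6mm} M_- = -\begin{bmatrix} I_{n+1} & 0 \end{bmatrix}.$$
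The window contains the $j$ tokens of the current segment, which carry the sign $\sigma(t)$, and $H-j$ older tokens. Since $1 \le H-j \le N$, all the older tokens lie in the previous segment and carry the sign $-\sigma(t)$. This is also true of the padding tokens, which occur only when $t \le N$ and carry the sign $\sigma(0) = -1$.

Head $\pm$ therefore gives the score $\frac12(\lambda(t) \pm \log 2)$ to each token of the current segment, and the negative of this score to each older token. The total attention paid to the two groups is in the ratio
$$\frac{j}{H-j}\, e^{\lambda(t) \pm \log 2} = 2^{\pm 1}.$$
Let $\bar\psi$ be the average of $\psi(z_i)$ over the older tokens. By (\ref{telescope}),
$$o_t = 2\left(\tfrac23\, o^\circ_t + \tfrac13\, \bar\psi\right) - \left(\tfrac13\, o^\circ_t + \tfrac23\, \bar\psi\right) = o^\circ_t .$$
This completes the induction. The bound on the scores follows from $|\lambda(t)| \le \log(H-1)$.
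\end{proof}

The values in this construction are scaled by the factor $j$, which can be as large as $\min\{t, H-1\}$. This does not amplify errors in the fed-back estimates. Suppose an error $\delta_t$ is added to each $\xh_t$ before it is fed back, while the integer counter is kept exact. The unperturbed output $\xh_t - \delta_t$ is still the average over the current segment, so
$$j(\xh_t - \delta_t) = (j-1)(\xh_{t-1} - \delta_{t-1}) + j f(\xh_{t-1}, y_{t-1}) - (j-1)\xh_{t-1}.$$
Thus $\xh_t - f(\xh_{t-1}, y_{t-1}) = \delta_t - \frac{j-1}{j}\delta_{t-1}$, which has norm at most $2\sup_i\|\delta_i\|$ for all $t$ and $H$.

Our second result bounds how far the Nadaraya--Watson smoother in (\ref{tf}) moves its own query. Part (a) is the usual entropy bound for a softmax. Part (b) holds for arbitrary sequences and has no dependence on the context length. Its proof adapts the covering argument of distribution-free kernel regression \cite{devroye} to a causal window and deterministic data.

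\begin{theorem} \label{smoothing}
Let $(s_i)$ be any sequence in $\R^n$ and let $\beta > 0$. Define $\widehat{s}_t = \sum_{i \in I_t} \alpha_{i,t} s_i$, where the weights $\alpha_{i,t}$ sum to one and are proportional to $\exp(-\beta\|s_i - s_t\|^2)$.
\begin{enumerate}
\item[(a)] If $H < \infty$, then $\|\widehat{s}_t - s_t\|^2 \le (\log H)/\beta$ for all $t \ge 1$.
\item[(b)] If $T \ge H$, or if $H = \infty$ and $T \ge 1$, then
$$\frac1T \sum_{t=1}^T \|\widehat{s}_t - s_t\|^2 \le \frac{10n}{\beta}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
After rescaling the points, we may assume $\beta = 1$. Put
$$r_{i,t} = \|s_i - s_t\|, \hspace{6mm} D_t = \sum_{i \in I_t} \alpha_{i,t} r_{i,t}^2, \hspace{6mm} Z_t = \sum_{i \in I_t} e^{-r_{i,t}^2}, \hspace{6mm} Z'_t = \sum_{i \in I_t} e^{-r_{i,t}^2/2}.$$
By convexity, $\|\widehat{s}_t - s_t\|^2 \le D_t$. The term $i = t$ shows that $Z_t \ge 1$, so $r_{i,t}^2 \le \log(1/\alpha_{i,t})$. Hence $D_t$ is at most the entropy of the weights, which proves (a).

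For (b), Jensen's inequality gives
\begin{equation} \label{jensen}
D_t \le 2\log \sum_{i \in I_t} \alpha_{i,t}\, e^{r_{i,t}^2/2} = 2\log\frac{Z'_t}{Z_t}.
\end{equation}
Cut $\{1, \ldots, T\}$ into consecutive intervals of length $H$, the last of which may be shorter. Use a single interval if $H = \infty$. Tile $\R^n$ by the half-open unit cubes of the integer lattice. Say that two times are in the same \textit{class} if they lie in the same interval and their points lie in the same cube. Let $N_t$ be the size of the class of $t$.

We first bound $Z_t$ from below. If $t$ is the $k$-th member of its class, then $I_t$ contains the first $k$ members, so $Z_t \ge ke^{-n}$. Multiplying over each class and using $N! \ge (N/e)^N$, we obtain
\begin{equation} \label{z-lower}
\frac1T \sum_{t=1}^T \log\frac{N_t}{Z_t} \le n+1 .
\end{equation}

We next bound $Z'_t$ from above. For any $s \in \R^n$, the following sum over cubes factors across coordinates:
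$$\sum_{Q} e^{-\mathrm{dist}(s,Q)^2/2} \le \Big(1 + 2\sum_{k \ge 0} e^{-k^2/2}\Big)^n \le 5^n .$$
Fix $i$, and consider the sum of $e^{-r_{i,t}^2/2}/N_t$ over the times $t \in \{1, \ldots, T\}$ with $i \in I_t$. These times meet at most two intervals, and a class with cube $Q$ contributes at most $e^{-\mathrm{dist}(s_i,Q)^2/2}$. The sum is therefore at most $2 \cdot 5^n$. At most $2T$ indices $i$ occur in $I_1, \ldots, I_T$, so $\sum_{t=1}^T Z'_t/N_t \le 4 \cdot 5^n\, T$. By concavity of the logarithm,
\begin{equation} \label{z-upper}
\frac1T \sum_{t=1}^T \log\frac{Z'_t}{N_t} \le \log 4 + n\log 5 .
\end{equation}
The right sides of (\ref{z-lower}) and (\ref{z-upper}) add up to at most $(2 + \log 20)n < 5n$. Together with (\ref{jensen}), this proves (b).
\end{proof}

\section{Filtering}
The question of this section is:
\begin{center}
\textit{What does a Transformer need in order to match the Kalman Filter exactly, and how close can it come with less?}
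\end{center}
Our main result answers the first half.

\begin{theorem} \label{exact}
For every Kalman Filter (\ref{kalman}) and every $2 \le H \le \infty$, there is a block with one auxiliary coordinate whose estimates satisfy
$$\xh_t = \xk_t$$
at all times $t \ge 0$, for every observation sequence. For $H = \infty$, it has one head and a quadratic embedding of dimension $n+1$. For $H < \infty$, it has two heads and a smooth embedding of dimension $n+3$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{recursion} with $f(x,y) = Fx + Ly$. The embedding is smooth because $f$ is. For $H = \infty$ it is
$$\phi(x,c,y) = \big(x + c\,(Fx + Ly - x),\ 2c\big),$$
which is quadratic.
\end{proof}

The construction has several variants. To make the embedding independent of the system, as it is in \cite{gb}, replace its first $n$ coordinates by $(x, j(c)x, j(c)y)$ and move $F$ and $L$ into the value matrices. The dimension is then at most $2n+p+3$. To obtain the time-varying Kalman Filter, apply Theorem \ref{recursion} to the joint recursion for the estimate and its error covariance.

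When $H = \infty$, the embedding can even be affine, provided we add a start token $q_0$ to every window. Take $c_0 = 1$ and
$$q_0 = (x_0, 1, 1, 1), \hspace{1cm} \phi(x,c,y) = (2Fx + 2Ly - x,\ c+2,\ c,\ 1).$$
Let the value be the first $n+1$ coordinates, and let the score be $q_t^{(n+3)} q_i^{(n+2)} \log 2$, a self-generated form of the linear bias of \cite{press}. If $c_{i-1} = i$ for $1 \le i \le t$, the attention weights are proportional to $2, 2, 4, \ldots, 2^t$. Then $o_t$ is the midpoint of $o_{t-1}$ and the newest value, namely $(F\xh_{t-1} + Ly_{t-1},\, t+1)$. Exactness follows by induction.

We now show that the two additions to the model of \cite{gb} are needed. Parts (a) and (b) below concern the counter. Part (c) concerns the second head. Any counter that does not depend on the observations, such as ours, can be absorbed into the time-dependent scores and values allowed there.

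\begin{theorem} \label{necessity}
Suppose $L \ne 0$.
\begin{enumerate}
\item[(a)] Let $2 \le H < \infty$. A block with a locally Lipschitz embedding and no auxiliary coordinates is not exact, however many heads it has.
\item[(b)] Let $H = \infty$. Consider a block with any number of heads whose embedding is bounded on bounded sets. If it has no auxiliary coordinates, or if they stay bounded on the zero observation sequence, then its worst-case error is infinite.
\item[(c)] Let $3 \le H < \infty$ and let $L$ have rank $n$. A basic block is not exact, even if its scores are replaced by arbitrary real functions of $(t, i, z_t, z_i)$ and its values by arbitrary functions of $(i, z_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose the block is exact, and give it the input $\delta\bar y$ of Fact \ref{periodic}. Then $z_t - \delta\bar z_t \to 0$, where $\bar z_t = (\bar x_{t-1}, \bar y_{t-1})$. By continuity and periodicity, the block maps the window $(\delta\bar z_i)_{i \in I_t}$ to $\delta\bar x_t$. As $\delta \to 0$, every attention weight in this window is $1/H + O(\delta)$, and every value of head $h$ is $M_h\phi(0) + O(\delta)$. The weights of each head sum to one, so
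$$\delta\bar x_t = \frac1H \sum_{i \in I_t} \sum_h M_h \phi(\delta\bar z_i) + O(\delta^2).$$
The sum runs over a full period and does not depend on $t$. Hence $\delta\|\bar x_{\tau+1} - \bar x_\tau\| = O(\delta^2)$, contradicting Fact \ref{periodic}.

\medskip
(b) Suppose the worst-case error is $\varepsilon < \infty$. On the zero input $\xk_t \to 0$, so the tokens of that run are bounded. Let $b_0 = \sum_h \sup_i \|M_h q_i\|$ for that run. Fix $\delta > 0$, and for each $t$ consider the input whose only nonzero observation is $y_{t-1} = \delta\eta$. This changes $q_t$ and no earlier token. The new token, and hence all scores at time $t$, are bounded uniformly in $t$. Each head therefore gives the new token weight $O(1/t)$, and $\|\xh_t\| \le b_0 + O(1/t)$. On the other hand, $\|\xk_t\| \to \delta$ along these inputs. Thus $\delta \le b_0 + \varepsilon$ for every $\delta$, which is impossible.

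\medskip
(c) Suppose the block is exact. Let $L^+$ be a right inverse of $L$ and put $\xi_0 = x_0$. For arbitrary $\xi_1, \xi_2, \ldots \in \R^n$, the observations $y_{i-1} = L^+(\xi_i - F\xi_{i-1})$ give $\xh_i = \xk_i = \xi_i$. Then $z_i$ is a function of $(\xi_{i-1}, \xi_i)$, and we write its value as $V_i(\xi_{i-1}, \xi_i)$. Exactness says that
\begin{equation} \label{balance}
\sum_{i \in I_t} k_{t,i}(z_t, z_i) \big( V_i(\xi_{i-1}, \xi_i) - \xi_t \big) = 0,
\end{equation}
where the exponentiated scores $k_{t,i}$ are positive. Fix $s \ge 2$ and take $t = s+H-1 \ge s+2$, so that $s$ is the oldest index in $I_t$.

Changing $\xi_{s-1}$ affects only the term $i = s$ of (\ref{balance}), so that term cannot change. If we first choose $\xi_t = V_s(\xi_{s-1}, \xi_s)$, the term is zero and must remain zero. Hence $V_s$ does not depend on $\xi_{s-1}$, and we write it as $V_s(\xi_s)$. This holds for every $s \ge 2$.

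Changing $\xi_s$ affects only the terms $i = s$ and $i = s+1$. Choose $\xi_{s+1} = 0$ and $\xi_t = V_{s+1}(0)$. The term $i = s+1$ is then zero for every $\xi_s$, so the term $i = s$ does not depend on $\xi_s$. The vectors $V_s(\xi_s) - V_{s+1}(0)$ are therefore positive multiples of one another, and the range of $V_s$ lies in a half-line.

Finally, fix $\xi_1, \ldots, \xi_{s-1}$ and use (\ref{balance}) at time $s$. It shows that every $\xi_s \in \R^n$ lies in the convex hull of this half-line and $H-1$ fixed vectors. Such a hull is not all of $\R^n$, a contradiction.
\end{proof}

Part (b) also shows that the dimension $n+1$ in Theorem \ref{exact} is the smallest possible for one head and a continuous embedding, when $H = \infty$ and $(F,L)$ is controllable. Indeed, the estimates then span $\R^n$, so the first $n$ rows of $M$ have rank $n$. If $\ell \le n$, these rows form an invertible matrix. Any auxiliary coordinates are then linear functions of $\xh_t$, and they stay bounded on the zero input.

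We turn to the second half of the question and consider basic blocks. The next result improves (\ref{old}) for the same filter, since $\log H < H^2/(2e)$ for every positive integer $H$ and $\Gamma \le \kappa/(1-\|\theta\|)$.

\begin{theorem} \label{upper}
The Transformer Filter (\ref{tf}) is a basic block with $\ell = n+2$. Let $\varepsilon > 0$.
\begin{enumerate}
\item[(a)] If $H < \infty$ and $\beta \ge \Gamma^2(\log H)/\varepsilon^2$, then its worst-case error is at most $\varepsilon$.
\item[(b)] If $\beta \ge 10n\Gamma^2/\varepsilon^2$, then for every context length and every observation sequence,
$$\frac1T \sum_{t=1}^T \|\xh_t - \xk_t\|^2 \le \varepsilon^2 .$$
This holds for all $T \ge H$ if $H < \infty$, and for all $T \ge 1$ if $H = \infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The score $-\beta\|\xt_i - \xt_t\|^2$ is a bilinear function of the tokens $q_i = (1, \xt_i, \|\xt_i\|^2)$ and $q_t$, which gives $\ell = n+2$. The error $e_t = \xh_t - \xk_t$ satisfies $e_0 = 0$ and $e_t = Fe_{t-1} + (\xh_t - \xt_t)$. Theorem \ref{smoothing} holds for every sequence, so it applies to $s_i = \xt_i$ even though these points depend on earlier outputs. Both claims now follow from Fact \ref{young}.
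\end{proof}

To compare all basic blocks, we need a measure of inverse temperature which cannot be reduced by moving large constants from $W$ into $\phi$. We use the curvature of the score as a function of the raw inputs. Write
$$S(z,z') = \phi(z)^\top W \phi(z'), \hspace{1cm} V(z) = M\phi(z).$$
For the Transformer Filter, $V$ is the linear map $[F \ \ L]$ and $\|\nabla^2 S\| = 4\beta\,\|[F \ \ L]\|^2$.

\begin{theorem} \label{lower}
Let $L \ne 0$ and $2 \le H < \infty$, and put $\gamma = 3\Gamma^2 + 2 + 8\Gamma/\|L\|$. Consider a basic block with worst-case error at most $\varepsilon$, where $\varepsilon > 0$. Let $\Lambda \ge 1$, and let $\mathcal{B}$ be the closed ball of radius $\gamma\Lambda\varepsilon$ about the origin in $\R^{n+p}$. Suppose that $V$ is $\Lambda$-Lipschitz on $\mathcal{B}$, and that $S$ is twice continuously differentiable on $\mathcal{B} \times \mathcal{B}$ with $\|\nabla^2 S\| \le \mu$. Then
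$$\mu\Lambda^2 \ge \frac{\log H}{9\gamma^4\varepsilon^2}.$$
\end{theorem}

In particular, the order of $\beta$ in Theorem \ref{upper}(a) is optimal jointly in $H$ and $\varepsilon$. Other weights do not help. Fix any twice continuously differentiable embedding, such as the quadratic embedding of \cite{gb}, and any bound on $\|M\|$. On the unit ball we can take $\Lambda = O(1)$ and $\mu = O(\|W\|)$. Hence $\|W\| = \Omega((\log H)/\varepsilon^2)$ for all $H \ge 2$ and all sufficiently small $\varepsilon$. We do not claim that the dependence on the system is optimal.

\begin{proof}
The theorem places no bound on the gradient of $S$, so we first isolate its effect. Let $b = \nabla_{z'} S(0,0)$, and put $\omega_i = \exp(b^\top z_i)$ and $\Omega_t = \sum_{i \in I_t} \omega_i$. Suppose that $\|z_i\| \le \rho$ for all $i \in I_t$, where $\rho \le \gamma\Lambda\varepsilon$. Each score differs from its first-order Taylor polynomial at $(0,0)$ by at most $\mu\rho^2$. The terms of that polynomial which do not involve $z_i$ cancel in the softmax, so
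\begin{equation} \label{sandwich}
e^{-2\mu\rho^2}\, \frac{\omega_i}{\Omega_t} \le \alpha_{i,t} \le e^{2\mu\rho^2}\, \frac{\omega_i}{\Omega_t}.
\end{equation}
We test the block on two inputs.

\medskip
\textit{A periodic input.} Use the input $\delta\bar y$ of Fact \ref{periodic} with $\delta = 3\Gamma\varepsilon$, and take $\rho = \gamma\varepsilon$. For all large $t$,
$$\|z_t\| \le \delta\Gamma + 2\varepsilon + \delta/\|L\| \le \rho .$$
Define $m_t = \sum_{i \in I_t} \omega_i V(z_i)/\Omega_t$. By the left inequality in (\ref{sandwich}), for large $t$ we can write
$$\xh_t = e^{-2\mu\rho^2} m_t + \big(1 - e^{-2\mu\rho^2}\big) m'_t,$$
where $m'_t$ is another convex combination of the values in the window. These values have diameter at most $2\Lambda\rho$, so $\|\xh_t - m_t\| \le 4\mu\Lambda\rho^3$. It follows that
$$\limsup_{t \to \infty} \|m_t - \delta\bar x_t\| \le \Delta, \hspace{1cm} \text{where } \Delta = \varepsilon + 4\mu\Lambda\rho^3 .$$

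The outputs of the block need not be periodic, so we average over many windows. Fix a large $t_0 \equiv \tau \pmod H$. The windows $I_{t_0}, I_{t_0+H}, \ldots, I_{t_0+JH}$ tile an interval of integers, on which the $\omega_i$ are bounded above and below by positive constants independent of $J$. The $\omega$-weighted average of $V(z_i)$ over this interval is a convex combination of the vectors $m_{t_0+kH}$, with coefficients $O(1/J)$. As $J \to \infty$, it is therefore within $\Delta + o(1)$ of $\delta\bar x_\tau$. Likewise, the weighted average over the interval shifted by one step is within $\Delta + o(1)$ of $\delta\bar x_{\tau+1}$.

The two intervals differ only at their endpoints, so the two averages differ by $O(1/J)$. Fact \ref{periodic} now gives $3\varepsilon = \delta/\Gamma \le 2\Delta$, that is,
\begin{equation} \label{first}
8\gamma^3 \mu\Lambda\varepsilon^2 \ge 1 .
\end{equation}

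\medskip
\textit{A single impulse.} Now take $\rho = \gamma\Lambda\varepsilon$, and run the block on the zero input. For all large $i$ we have $\|z_i\| \le 2\varepsilon$, so $\liminf_i \omega_i$ is positive and finite. By choosing a large $t$ at which $\omega_t$ is close to this limit inferior, we can ensure that
$$\|z_i\| \le 2\varepsilon \hspace{4mm} \text{and} \hspace{4mm} \omega_t \le 2\omega_i \hspace{6mm} \text{for all } i \in I_t .$$
Change $y_{t-1}$ to $\pm 8\Lambda\varepsilon\eta$, with the sign chosen so that $b^\top z_t$ does not increase. In the window only $z_t$ changes, and its new norm is at most $2\varepsilon + 8\Lambda\varepsilon/\|L\| \le \rho$. Let $\alpha'$ be its new attention weight and let $\xh'_t$ be the new output. The right inequality in (\ref{sandwich}) gives
$$\alpha' \le \frac{2e^{2\mu\rho^2}}{H}.$$

The Kalman estimate moves by $8\Lambda\varepsilon$, so $\|\xh'_t - \xh_t\| \ge 8\Lambda\varepsilon - 2\varepsilon \ge 6\Lambda\varepsilon$. All the original values in the window are within $2\Lambda\varepsilon$ of $V(0)$, and the new value is within $\Lambda\rho$ of $V(0)$. Hence $\|\xh'_t - \xh_t\| \le 4\Lambda\varepsilon + \alpha'\Lambda\rho$. It follows that $\alpha' \ge 2\varepsilon/\rho = 2/(\gamma\Lambda)$. Comparing the two bounds on $\alpha'$, we obtain
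$$\log H \le 2\gamma^2\mu\Lambda^2\varepsilon^2 + \log(\gamma\Lambda).$$
By (\ref{first}), $\log(\gamma\Lambda) \le \gamma\Lambda \le 8\gamma^4\mu\Lambda^2\varepsilon^2$. Since $2\gamma^2 \le \gamma^4$, the theorem follows.
\end{proof}

Nothing in this section uses the optimality of $L$, so the results apply to every stable filter of the form (\ref{kalman}), including the $H_\infty$ filter.

\section{Control}
The corresponding question in closed loop is:
\begin{center}
\textit{Can a Transformer attain the stability and the performance of the LQG controller?}
\end{center}
We apply the control $u_t = K\xh_t$, where $\xh_t$ is generated by a block. We compare the resulting states $x_t$ with the states $x_t^\star$ generated by (\ref{lqg}), using the same initial conditions and disturbances. The controller of \cite{gb} uses (\ref{tf}) with $G$ in place of $F$; we call it the \textit{kernel controller}. Define
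$$\mathbb{A} = \begin{bmatrix} A & BK \\ LC & G \end{bmatrix}, \hspace{1cm} \Gamma_c = \sum_{k \ge 0} \|\mathbb{A}^k\| .$$
In the coordinates $(x - \xh, \xh)$, the matrix $\mathbb{A}$ is block triangular with diagonal blocks $A-LC$ and $A+BK$. Hence $\Gamma_c$ is finite.

\begin{theorem} \label{control}
Let $2 \le H \le \infty$.
\begin{enumerate}
\item[(a)] There is a block of the size given in Theorem \ref{exact} such that $x_t = x^\star_t$ and $\xh_t = \xk_t$ at all times, for all disturbances.
\item[(b)] For all disturbances, the kernel controller satisfies
$$\sup_t \|x_t - x^\star_t\|^2 \le \frac{\Gamma_c^2 \log H}{\beta}, \hspace{1cm} \frac1T\sum_{t=1}^T \|x_t - x^\star_t\|^2 \le \frac{10n\Gamma_c^2}{\beta},$$
for the same range of $T$ as in Theorem \ref{upper}(b).
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Theorem \ref{recursion} with $f(x,y) = Gx + Ly$. That theorem does not require $G$ to be stable, and it holds for every observation sequence, including the one produced in closed loop. The two closed loops therefore obey the same recursion from the same initial condition.

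For (b), let $e_t = (x_t - x^\star_t,\ \xh_t - \xk_t)$. The disturbances cancel in this difference, leaving
$$e_0 = 0, \hspace{1cm} e_t = \mathbb{A}e_{t-1} + (0,\ \xh_t - \xt_t).$$
Apply Theorem \ref{smoothing} to $s_i = \xt_i$, and then Fact \ref{young} with $\mathbb{A}$ in place of $F$.
\end{proof}

The controller in part (a) attains the optimal LQG cost. It drives the state to zero exponentially fast in the absence of noise, and its gain from disturbances to states is finite. Our last result shows that the kernel controller can fail to have finite gain, no matter how large $\beta$ is.

\begin{theorem} \label{gain}
Suppose $A$ has an eigenvalue of modulus greater than one. There is an $H_0$ such that the following holds for every finite $H \ge H_0$ and every $\beta > 0$. If $x_0 = 0$ and $w_0$ is the only nonzero disturbance, then the kernel controller satisfies
$$\sup_{w_0 \ne 0}\ \sup_{t \ge 0} \frac{\|x_t\|}{\|w_0\|} = \infty .$$
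\end{theorem}

\begin{proof}
For each $t$, the vectors $x_t$ and $\xh_t$ are smooth functions of $w_0$. Let $X_t$ and $\widehat{X}_t$ be their Jacobians at $w_0 = 0$, which are zero for $t \le 0$. At $w_0 = 0$, all values vanish and all attention weights equal $1/H$. Differentiating the closed loop therefore gives
$$X_{t+1} = AX_t + BK\widehat{X}_t + \mathbf{1}\{t = 0\}\, I, \hspace{1cm}
\widehat{X}_t = \frac1H \sum_{k=1}^H \big( G\widehat{X}_{t-k} + LCX_{t-k} \big).$$
These linear recursions do not involve $\beta$, and their solutions grow at most exponentially. Put $X(\zeta) = \sum_t X_t\zeta^{-t}$ and $m_H(\zeta) = \frac1H\sum_{k=1}^H \zeta^{-k}$. For large $|\zeta|$ we obtain
\begin{equation} \label{transfer}
P_H(\zeta)X(\zeta) = I, \hspace{1cm} P_H(\zeta) = \zeta I - A - m_H(\zeta)\, BK \big(I - m_H(\zeta)G\big)^{-1} LC .
\end{equation}

Let $\zeta_0$ be an eigenvalue of $A$ with $|\zeta_0| > 1$, fix $1 < r < |\zeta_0|$, and let $U = \{\zeta : |\zeta| > r\}$. On $U$ we have $|m_H| \le 1/(H(r-1))$. Hence $P_H$ is analytic on $U$ for large $H$, and it converges uniformly to $\zeta I - A$. By Hurwitz's theorem, there is an $H_0$ such that, for every $H \ge H_0$, the function $\det P_H$ is analytic on $U$ and has a zero there.

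If the supremum in the theorem were finite, the matrices $X_t$ would be bounded, and $X(\zeta)$ would be analytic on $U$. The identity (\ref{transfer}) would then hold on the whole connected set $U$, which is impossible at a zero of $\det P_H$.
\end{proof}

The proof of Theorem \ref{control}(a) applies to any controller of the form $\xh_t = G\xh_{t-1} + Ly_{t-1}$, $u_t = K\xh_t$, whatever the matrices $G$, $L$ and $K$. A single self-attention block with one counter therefore also reproduces any $H_\infty$ measurement-feedback controller of this form, and attains exactly the same closed-loop gain.

\end{document}
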